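# Sharp Inverse Hölder Parametrization of Mixtures of Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the total variation distance between two mixtures of $k$ Gaussian graphical models is at least a constant times the $(4k-2)$-th power of a transportation distance between their parameters. The constant depends only on $k$. Nothing is assumed about the dimension, the graphs, the condition numbers, the weights or the separation of the components. The exponent is optimal for every $k\ge2$. The inequality gives a lower bound of the Kullback-Leibler divergence and upper bounds of the expected log-likelihood and the Bayes error rate. It also determines the minimax rate for learning the parameters of an arbitrary Gaussian mixture. In particular, the optimal dependence of the sample size on the accuracy is $\varepsilon^{-(8k-4)}$, which extends the bound $\varepsilon^{-12}$ of Hardt and Price from two components to any number.

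## 1 Introduction

A mixture of Gaussian graphical models describes a population made of several groups, each with its own mean and dependence graph. The data reveal only the overall density, while the parameters of the groups are what one wants to compare and interpret.

(Honorio, 2011) showed for several graphical models that nearby parameters give nearby distributions. That work left open the case of mixtures, as well as the reverse bounds for the Kullback-Leibler divergence, the expected log-likelihood and the Bayes error rate. Reverse bounds are now available for a single Gaussian (Devroye et al., 2018; Arbas et al., 2023) and for Ising models with bounded marginals (Feng et al., 2025). The distance between mixtures of product distributions can also be approximated numerically (Bhattacharyya et al., 2026). In a mixture, however, the components can cancel one another. The first question is how much of the distance between parameters this cancellation can hide.

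The same question governs learning. Gaussian mixtures can be learnt from polynomially many samples, with an exponent that depends on the number $k$ of components (Kalai et al., 2010; Moitra & Valiant, 2010; Belkin & Sinha, 2010). Optimal rates are known when the components share their variance (Heinrich & Kahn, 2018; Wu & Yang, 2020; Doss et al., 2023). For unequal variances, (Ho & Nguyen, 2016) studied rates at a fixed ground truth. (Hardt & Price, 2015) proved that $\varepsilon^{-12}$ is the optimal dependence on the accuracy for $k=2$, and that $\varepsilon^{-(6k-2)}$ samples are necessary in general. To our knowledge, the optimal exponent has not been determined for any $k\ge3$.

Work on robust estimation has produced bounds that do not depend on the dimension (Kane, 2021; Liu & Moitra, 2021; Bakshi et al., 2022). For arbitrary mixtures, they control the parameters by some power of the total variation distance. The remaining question is which power is the right one, and whether a high dimension makes it worse.

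In this paper, we answer these three questions. The right exponent is $4k-2$ for the means and $2k-1$ for the precision matrices in Frobenius norm, in every dimension (Theorems 5 and 17). We deduce the minimax learning rate, also under adversarial corruption (Theorem 19). We also give a polynomial-time algorithm with the optimal exponent for entrywise recovery (Theorem 20).

Our proof restricts the density to a random line. The direction of the line is drawn from a covariance matrix adapted to the components, so that Frobenius distances survive with no loss in the dimension. On the line we prove a sharp inequality for sums of exponentials of quadratics. We borrow the count of sign changes from (Kalai et al., 2010), the use of Hilbert's basis theorem from (Belkin & Sinha, 2010), and the analysis of nested clusters from (Heinrich & Kahn, 2018). The use of Hermite generating functions and their differential equations follows (Kane, 2021; Liu & Moitra, 2021; 2022).

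## 2 Preliminaries

In this section, we define the distances between parameters and state the tools that we cite. Table 1 lists our notation. We identify a distribution with its density. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number of components and may change from line to line.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\gamma$ | standard Gaussian density on $\mathbb R^d$ |
| $\lVert\nu\rVert_1$ | $\int\lvert\nu(x)\rvert\,dx$ |
| $\lVert f\rVert_{G}$ | $(\int f^2G)^{1/2}$, for a density $G$ |
| $\lVert A\rVert_{\mathfrak F}$, $\lVert A\rVert_\infty$ | Frobenius norm, largest absolute entry |
| $\mathcal{TV}(P,Q)$ | total variation distance $\frac12\lVert P-Q\rVert_1$ |
| $\mathrm{Hel}(P,Q)$ | Hellinger distance $(1-\int\sqrt{PQ})^{1/2}$ |
| $f[r]$ | coefficient of $\tau^r$ in the power series $f(\tau)$ |
| $\lvert f\rvert_L$ | $\max_{r\le L}\lvert f[r]\rvert$ |
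| $x\asymp y$ | $cy\le x\le Cy$ |

**Definition 1.** *For Gaussian graphical models $G=\mathcal N(\mu,\Omega^{-1})$ and $G'=\mathcal N(\mu',\Omega'^{-1})$ with $\Omega,\Omega'\succ0$, let*
$$\alpha(G,G')=\|\Omega^{1/2}(\mu-\mu')\|_2,\qquad \beta(G,G')=\|\Omega^{-1/2}\Omega'\Omega^{-1/2}-I\|_{\mathfrak F}.$$
*With $\bar G=\mathcal N(0,\Omega^{-1})$, let $\rho(G,G')=\mathrm{Hel}(G,G')+\mathrm{Hel}(\bar G,\bar G')^{1/2}$.*

The function $\rho$ is an affine invariant metric bounded by $2$. It is equivalent to a distance between parameters.

**Lemma 2.** *With absolute constants, $\rho\asymp\min(1,\alpha+\beta^{1/2})$.*

*Proof.* Let $\lambda_i$ be the eigenvalues of $\Omega^{-1/2}\Omega'\Omega^{-1/2}$. Then $\mathrm{Hel}(G,G')^2=1-e^{-D}$, where
$$D=\tfrac14(\mu-\mu')^{\rm T}(\Omega^{-1}+\Omega'^{-1})^{-1}(\mu-\mu')+\tfrac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
If all $\lambda_i\in[\frac12,2]$, then $D\asymp\alpha^2+\beta^2$. Otherwise $D\ge c$ and $\beta\ge\frac12$. Thus $\mathrm{Hel}(G,G')\asymp\min(1,\alpha+\beta)$, and likewise $\mathrm{Hel}(\bar G,\bar G')\asymp\min(1,\beta)$. □

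**Definition 3.** *A $k$-mixture is a convex combination of at most $k$ Gaussian graphical models on $\mathbb R^d$. For $M=\sum_iw_iG_i$, $M'=\sum_jw'_jG'_j$ and $r\ge1$, let*
$$W_r(M,M')^r=\min_\pi\sum_{ij}\pi_{ij}\,\rho(G_i,G'_j)^r,$$
*where $\pi$ ranges over the couplings of $w$ and $w'$.*

We use the following published results.

- **Sign changes** (Karlin, 1968). Say that a finite signed measure on $\mathbb R$ has at most $s$ sign changes if $\mathbb R$ splits into $s+1$ intervals, possibly single points, on each of which the measure is nonnegative or nonpositive. Convolution with a Gaussian preserves this property.
- **Anticoncentration** (Carbery & Wright, 2001). A nonzero polynomial $p$ of degree at most two in standard Gaussian variables satisfies $\mathbb P[|p|\le t(\mathbb Ep^2)^{1/2}]\le C\sqrt t$, with $C$ absolute.
- **Logarithmic Sobolev inequality** (Gross, 1975). If $\|f\|_\gamma=1$, then $\mathbb E_\gamma[f^2\log f^2]\le2\,\mathbb E_\gamma\|\nabla f\|_2^2$.
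- **VC bounds** (Goldberg & Jerrum, 1995; Devroye & Lugosi, 2001). Suppose that a class of sets has $p$ real parameters, and that membership is a fixed Boolean function of $s$ polynomial inequalities of degree at most $D$. Then its VC dimension $V$ is at most $2p\log_2(8eDs)$. The expected uniform deviation of the empirical measure of $n$ samples over the class is $O(\sqrt{V/n})$.

## 3 Inverse Hölder Parametrization and Implications

In this section, we state the main inequality and derive its consequences.

### 3.1 Inverse Hölder Parametrization

The following theorem limits how well one group of Gaussians can be cancelled by another. We prove it in Section 4.

**Theorem 4.** *Let $\nu=\sum_{j=1}^mw_jG_j$, with real weights $w_j$ and Gaussians $G_j$ on $\mathbb R^d$. Let $S\subseteq\{1,\dots,m\}$ and $\nu_S=\sum_{j\in S}w_jG_j$. If $0<\delta\le2$ and $\rho(G_i,G_j)\ge\delta$ for all $i\in S$, $j\notin S$, then*
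$$\delta^{2m-2}\,\|\nu_S\|_1\le C\,\|\nu\|_1, \tag{1}$$
*where $C$ depends only on $m$.*

**Theorem 5.** *For every $k$ there is $c_k>0$ such that, in every dimension, any two $k$-mixtures satisfy*
$$c_k\,W_{4k-2}(M,M')^{4k-2}\le\mathcal{TV}(M,M')\le\sqrt2\,W_1(M,M'). \tag{2}$$

*Proof.* The upper bound follows from convexity and $\mathcal{TV}\le\sqrt2\,\mathrm{Hel}$.

For the lower bound, write $\nu=M-M'=\sum_jw_jG_j$ over the at most $2k$ distinct components, and let $r=4k-2$. Take a minimum spanning tree of the components under $\rho$. Removing an edge $e$ of length $\delta_e$ leaves two sets $S_e$ and $S_e^c$ at distance $\delta_e$. By Theorem 4, the number $f_e=|\sum_{j\in S_e}w_j|$ satisfies $f_e\delta_e^r\le C\|\nu\|_1$.

Send mass $f_e$ across each edge $e$, away from the side of positive total weight. This flow has net outflow $w_j$ at $G_j$. Decomposing it into paths gives a coupling $\pi$ that moves mass exactly $f_e$ across $e$. A path has fewer than $2k$ edges, so
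$$\sum_{ij}\pi_{ij}\,\rho(G_i,G_j)^r\le(2k)^{r-1}\sum_ef_e\delta_e^r\le C\|\nu\|_1.\qquad\square$$

### 3.2 Kullback-Leibler Divergence, Expected Log-Likelihood and Bayes Error Rate

Let $\mathcal H$ denote differential entropy, and let $\mathcal{BE}(M^*,M)=\frac12\int\min(M^*,M)$ be the Bayes error rate with equal priors.

**Corollary 6.** *For $k$-mixtures $M^*$ and $M$, with $W=W_{4k-2}(M^*,M)$,*
$$\mathcal{KL}(M^*\|M)\ge2c_k^2W^{8k-4},\qquad \mathbb E_{M^*}[\log M]\le-\mathcal H(M^*)-2c_k^2W^{8k-4},$$
$$\tfrac12-\tfrac1{\sqrt2}W\le\mathcal{BE}(M^*,M)\le\tfrac12-\tfrac{c_k}2W^{4k-2}.$$

*Proof.* Combine eq.(2) with Pinsker's inequality $\mathcal{KL}\ge2\mathcal{TV}^2$, the identity $\mathcal{BE}=\frac12(1-\mathcal{TV})$ and $W_1\le W$. □

### 3.3 Individual Components

Every component whose weight exceeds a constant multiple of the total variation distance has a counterpart in the other mixture.

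**Corollary 7.** *Let $M,M'$ be $k$-mixtures with $\mathcal{TV}(M,M')\le\eta$. For every component $G$ of $M$ with weight $w>C\eta$, some component $G'$ of $M'$ satisfies*
$$\alpha(G,G')\le C(\eta/w)^{1/(4k-2)},\qquad\beta(G,G')\le C(\eta/w)^{1/(2k-1)}.$$

*Proof.* Every coupling costs at least $w\min_{G'}\rho(G,G')^{4k-2}$. Apply eq.(2) and Lemma 2. □

## 4 Cancellation Between Gaussian Models

In this section, we prove Theorem 4. Throughout, $N=2m-2$.

### 4.1 Exponential Sums in One Variable

An *atom* is a pair $z=(a,b)\in\mathbb R^2$. Its size is $|z|=|a|+|b|^{1/2}$, which is subadditive. Let $E_z(\tau)=e^{a\tau+b\tau^2}$. An *$m$-sum* is a function $f=\sum_{j=1}^mw_jE_{z_j}$ with real weights, some of which may be zero. We write $w(S)=\sum_{j\in S}w_j$.

Multiplying $f$ by $E_z$ translates its atoms. Replacing $\tau$ by $\tau/D$ divides their sizes and distances by $D$. The functions $E_z$ for distinct $z$ are linearly independent over the polynomials, as one sees from their growth as $\tau\to+\infty$. Convergence of power series will always mean convergence of each coefficient.

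Give $a$ degree one and $b$ degree two, so that $E_z[r]$ is homogeneous of degree $r$.

**Lemma 8.** *For every $r_0\ge0$ there is $L\ge r_0$ with the following property. For each $r>L$ there are polynomials $Q_{r,l}$ in the atoms, homogeneous of degree $r-l$, such that every $m$-sum satisfies*
$$f[r]=\sum_{l=r_0}^LQ_{r,l}(z_1,\dots,z_m)\,f[l]. \tag{3}$$

*Proof.* The vectors $(E_{z_1}[r],\dots,E_{z_m}[r])$ with $r\ge r_0$ generate a submodule of $\mathbb R[z_1,\dots,z_m]^m$. By Hilbert's basis theorem, finitely many of them generate it. Express the $r$-th vector through these generators, keep the part of degree $r$, and take the scalar product with $w$. □

Note that each $Q_{r,l}$ vanishes when all atoms are zero. The next lemma is the source of the exponent.

**Lemma 9.** *If all atoms of an $m$-sum $f$ have size at most $R$, then $|f[r]|\le C|f|_N$, where $C$ depends only on $m,r,R$.*

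*Proof.* Take $L\ge N$ as in Lemma 8 with $r_0=0$. It suffices to prove $|f|_L\le C|f|_N$. Suppose instead that $|f_n|_L=1$ and $|f_n|_N\to0$. By eq.(3), each coefficient of $f_n$ is bounded in $n$. Along a subsequence, $f_n$ therefore converges to a formal series $f\ne0$ with $|f|_N=0$.

Let $K=R^2+1$. Then $e^{K\tau^2}f_n(\tau)$ is the moment generating function of the signed density $\nu_n=\sum_jw_j\mathcal N(a_j,2b_j+2K)$. Hence $\Lambda(q)=\lim_n\int q\nu_n$ exists for every polynomial $q$. The functional $\Lambda$ is nonzero, and it vanishes on polynomials of degree at most $N$.

We can build $\nu_n$ by inserting its components as point masses, in decreasing order of variance. After each insertion we convolve with a centered Gaussian whose variance is the gap to the next variance, or to zero after the last insertion. Every insertion after the first adds at most two sign changes. Thus $\nu_n$ has at most $N$ sign changes, and $p_n\nu_n\ge0$ for some nonzero polynomial $p_n$ of degree at most $N$.

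Normalize the coefficients of $p_n$ and pass to a subsequence with $p_n\to p\ne0$. For every polynomial $q$, the Cauchy-Schwarz inequality gives
$$\Lambda(pq)^2\le\Lambda(p)\,\Lambda(pq^2)=0.$$
Every polynomial is a multiple of $p$ plus a remainder of degree at most $N$. Hence $\Lambda=0$, a contradiction. □

**Lemma 10.** *Let $f_n$ be $m$-sums whose atoms converge, with distinct limits $\zeta_1,\dots,\zeta_s$. Let $g_{l,n}$ collect the terms whose atoms tend to $\zeta_l$, and suppose $K_n=\max_l|g_{l,n}|_N>0$. Then a subsequence of $f_n/K_n$ converges to $\sum_lp_lE_{\zeta_l}$, where the $p_l$ are polynomials, not all zero. Moreover, $K_n=O(|f_n|_N)$ as $n\to\infty$.*

*Proof.* By Lemma 9, each coefficient of $E_{-\zeta_l}g_{l,n}/K_n$ is bounded. The atoms of this sum tend to zero, so by eq.(3) its coefficients of order above $L$ tend to zero. Along a subsequence it converges to a polynomial $p_l$, and $\max_l|p_lE_{\zeta_l}|_N=1$.

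By linear independence, the limit of $f_n/K_n$ is nonzero. Lemma 9 then shows that $|f_n|_N/K_n$ is eventually bounded away from zero along this subsequence. The same argument applies within any subsequence, which proves the last claim. □

Call $S$ *$\delta$-separated* if $|z_i-z_j|\ge\delta$ for all $i\in S$, $j\notin S$.

**Lemma 11.** *Let all atoms of an $m$-sum $f$ have size at most $R$, and let $S$ be $\delta$-separated with $0<\delta\le1$. Then $\delta^N|w(S)|\le C|f|_N$, where $C$ depends only on $m,R$.*

*Proof.* We use induction on $m$. If $S$ or its complement is empty, then $w(S)$ equals $0$ or $f[0]$. This covers $m=1$.

Otherwise, the atoms have diameter $D\in[\delta,2R]$. The sum $\tilde f(\tau)=(E_{-z_1}f)(\tau/D)$ has the same weights as $f$. Its atoms have size at most one and diameter one, and $S$ is $(\delta/D)$-separated. Since $|\tilde f|_N\le CD^{-N}|f|_N$, it suffices to treat this normalized case.

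Suppose that no constant works in the normalized case. Take a sequence of counterexamples with $S$ fixed and convergent atoms. The limits have diameter one, so each group in Lemma 10 has fewer than $m$ terms. Apply the induction hypothesis to each group and add the results. Since $\delta_n\le1$, we obtain $\delta_n^N|w_n(S)|\le CK_n=O(|f_n|_N)$, a contradiction. □

Next we allow the atoms outside $S$ to be arbitrarily large. This is what removes all assumptions on condition numbers.

**Lemma 12.** *There are $L_*$ and $C$, depending only on $m$, with the following property. If $S$ is $\delta$-separated, $0<\delta\le1$, and $|z_j|\le1$ for $j\in S$, then $\delta^N|w(S)|\le C|f|_{L_*}$.*

*Proof.* Otherwise there are examples with $\delta_n^N|w_n(S)|=1$ and $|f_n|_n\le1/n$, so that $f_n\to0$. Pass to a subsequence in which $S$ is fixed and each atom either stays bounded or tends to infinity. If all atoms stay bounded, we contradict Lemma 11. It therefore suffices to show that, along a subsequence, at least one unbounded term can be deleted while keeping $f_n\to0$. We can then repeat the deletion.

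Let $R_n\to\infty$ be the largest size of an atom. Pass to a subsequence in which the atoms of $f_n(\tau/R_n)$ converge, and write
$$f_n(\tau/R_n)=u_n(\tau)+v_n(\tau).$$
Here $u_n$ collects the terms whose rescaled atoms tend to zero. The sum $v_n$ has at least one term, and all its terms come from unbounded atoms. Define $K_n$ for $v_n$ as in Lemma 10.

We claim that $R_n^rK_n\to0$ for every $r$. If not, then $K_n\ge cR_n^{-r_0}$ along a subsequence, for some $r_0$ and some $c>0$. By Lemma 10, we may assume that $v_n/K_n\to v=\sum_lp_lE_{\zeta_l}\neq0$. All $\zeta_l$ are nonzero, so $v$ is not a polynomial.

For $r\ge r_0$ we have $f_n[r]R_n^{-r}/K_n\to0$, and hence $u_n[r]/K_n\to-v[r]$. Apply Lemma 8 with this $r_0$ to $u_n$. Its atoms tend to zero, so $u_n[r]/K_n\to0$ for all $r>L$. Then $v$ is a polynomial. This contradiction proves the claim.

By Lemma 9, the $r$-th coefficient of $v_n(R_n\tau)$ is $O(R_n^rK_n)$, which tends to zero. Thus these terms can be deleted from $f_n$. □

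At most points, a bound on the value of an $m$-sum also bounds its derivatives. The argument is of the type used by (Yomdin, 1987).

**Lemma 13.** *For all $L\ge1$ and $s>0$ there is $C=C(m,L,s)$ such that, for every $m$-sum $g$ and every $\lambda>0$, the set*
$$\{\tau\in[0,1]:\ |g(\tau)|\le\lambda,\ \max_{r\le L}|g^{(r)}(\tau)|>C\lambda\}$$
*has measure at most $s$.*

*Proof.* A nonzero function $\sum_{j\le m}p_jE_{z_j}$ with $\deg p_j\le D$ has a number of real zeros bounded in terms of $m$ and $D$. To see this, divide by $E_{z_m}$ and differentiate $D+1$ times. This leaves $m-1$ terms of degree at most $2D+1$. If their sum vanishes identically, the quotient was a polynomial of degree at most $D$. Otherwise use induction and Rolle's theorem.

Cut $[0,1]$ at the zeros of those functions among $g\pm\lambda,g',\dots,g^{(L+1)}$ that are not identically zero. This gives at most $K=K(m,L)$ intervals. Let $h=s/(2K)$, and discard the points within $h$ of an endpoint.

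Let $\tau$ be a remaining point with $|g(\tau)|\le\lambda$, and let $1\le r\le L$. On the interval containing $\tau$, we have $|g|\le\lambda$, and $|g^{(r)}|$ is monotone. Hence $|g^{(r)}|\ge|g^{(r)}(\tau)|$ on $[\tau-h,\tau]$ or on $[\tau,\tau+h]$. An $r$-th finite difference with step $h/r$ on that side gives $|g^{(r)}(\tau)|\le(2r/h)^r\lambda$. □

### 4.2 Nearby Components

A signed sum of Gaussians close to $\gamma$ cannot concentrate on a set of small probability, however much its terms cancel.

**Lemma 14.** *There are $\kappa_0,s_0>0$, depending only on $m$, with the following property. Let $f=\sum_{j=1}^mw_j\mathcal N(\mu_j,I+A_j)/\gamma$, where $\|\mu_j\|_2\le\kappa_0$ and $\|A_j\|_{\mathfrak F}\le\kappa_0$. Let $f_r$ be the part of degree $r$ in the Hermite expansion of $f$. Then*
$$\sum_r(1+r)^2\|f_r\|_\gamma^2\le C\|f\|_\gamma^2,\qquad \mathbb P_\gamma\big[|f|\ge\tfrac12\|f\|_\gamma\big]\ge s_0. \tag{4}$$

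*Proof.* Take $\kappa_0<\frac13$, so that $f\in L^2(\gamma)$. Put $a_j(t)=\mu_j^{\rm T}t$, $b_j(t)=\frac12t^{\rm T}A_jt$, and
$$F(t)=\mathbb E_\gamma\big[f(x)e^{t^{\rm T}x-\|t\|_2^2/2}\big]=\sum_jw_je^{a_j(t)+b_j(t)}.$$
This transform sends each Hermite polynomial to the corresponding monomial. For a homogeneous polynomial $P$ of degree $p$, let $\|P\|^2$ be $p!$ times the squared Frobenius norm of its symmetric coefficient tensor. The homogeneous parts of $F$ then satisfy $\|F_r\|=\|f_r\|_\gamma$. Symmetrization does not increase the Frobenius norm, so for degrees $p$ and $q$,
$$\|PQ\|^2\le\tbinom{p+q}{p}\|P\|^2\|Q\|^2. \tag{5}$$

Let $\|F\|_{(s)}^2=\sum_r(1+r)^{2s}\|F_r\|^2$. Note that $\|a_j\|,\|b_j\|\le\kappa_0$. For $p+2q=r$, eq.(5) bounds the squared norm of $a_j^pb_j^q/(p!q!)$ by $r!\kappa_0^r/(p!q!)^2\le(3\kappa_0)^r$. Thus all the norms $\|F\|_{(s)}$ are finite. Eq.(5) also gives, for any series $U$,
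$$\|a_jU\|_{(s)}+\|b_jU\|_{(s)}\le C_s\kappa_0\|U\|_{(s+1)}. \tag{6}$$

For fixed $t$, the function $\tau\mapsto F((1+\tau)t)$ is an $m$-sum with atoms $(a_j+2b_j,b_j)$. Its $l$-th coefficient is $D_lF=\sum_r\binom rlF_r$. Lemma 8 with $r_0=0$ yields
$$D_{L+1}F=\sum_{l=0}^LQ_l\,D_lF.$$
Here $Q_l$ is a fixed polynomial in the $a_j,b_j$, each of whose monomials has between $1$ and $L+1-l$ factors.

Since $\|D_lF\|_{(s)}\le\|F\|_{(s+l)}$, eq.(6) gives $\|D_{L+1}F\|_{(0)}\le C\kappa_0\|F\|_{(L+1)}$. Also $(1+r)^{L+1}\le C+C\binom r{L+1}$. Therefore
$$\|F\|_{(L+1)}\le C\|F\|_{(0)}+C\kappa_0\|F\|_{(L+1)}.$$
Choosing $\kappa_0$ with $C\kappa_0\le\frac12$ proves the first claim.

For the second, normalize $\|f\|_\gamma=1$. Then $\mathbb E_\gamma\|\nabla f\|_2^2=\sum_rr\|f_r\|_\gamma^2\le C$, so $\mathbb E_\gamma[f^2\log f^2]\le C$. Let $B=\{|f|\ge\frac12\}$, and let $p$ be its probability. We have $\mathbb E_\gamma[f^2\mathbf 1_B]\ge\frac34$. Apply the entropy inequality
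$$\mathbb E_\gamma[f^2g]\le\mathbb E_\gamma[f^2\log f^2]+\log\mathbb E_\gamma e^g$$
to $g=\mathbf 1_B\log(1/p)$. It gives $\frac34\log(1/p)\le C+\log2$. □

### 4.3 Random Lines

A uniformly random unit direction loses powers of $d$. The next lemma supplies a better law for the direction.

**Lemma 15.** *Given vectors $u_l$ and symmetric matrices $B_l$ for $l=1,\dots,K$, there is $\Gamma\succeq0$ with $\|\Gamma\|_{\mathfrak F}\le1$ such that, for all $l$,*
$$u_l^{\rm T}\Gamma u_l\ge\frac{\|u_l\|_2^2}{2K},\qquad|\mathrm{tr}(B_l\Gamma)|\ge\frac{\|B_l\|_{\mathfrak F}}{7K^2}.$$

*Proof.* Let $U_l=u_lu_l^{\rm T}/\|u_l\|_2^2$. Let $V_l\succeq0$ be the positive or negative part of $B_l$, whichever has the larger Frobenius norm, scaled to norm one. Use the zero matrix when $u_l$ or $B_l$ vanishes. Set
$$\Gamma=\frac1{2K}\sum_l(U_l+\lambda_lV_l),$$
with $\lambda_l$ independent and uniform on $[0,1]$. The norm bound and the first inequality always hold.

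The trace $\mathrm{tr}(B_l\Gamma)$ is affine in $\lambda_l$, with slope at least $\|B_l\|_{\mathfrak F}/(3K)$ in absolute value. So the second inequality fails for a given $l$ with probability at most $6/(7K)$. A union bound finishes the proof. □

**Lemma 16.** *There is $\kappa=\kappa(m)\in(0,1]$ with the following property. In the setting of Theorem 4, suppose that $\delta\le1$ and that the components in $S$ have $\rho$-diameter at most $\kappa$. Then $\delta^N\|\nu_S/G_i\|_{G_i}\le C\|\nu\|_1$ for every $i\in S$.*

*Proof.* By affine invariance, assume that the chosen component is $\gamma$. Let $f=\nu/\gamma$, $f_S=\nu_S/\gamma$ and $s=s_0/7$, and fix any $\eta>\|\nu\|_1$. Write
$$\log(G_j/\gamma)(x)=\text{const}+u_j^{\rm T}x+x^{\rm T}B_jx,\qquad u_j=\Omega_j\mu_j,\quad B_j=\tfrac12(I-\Omega_j).$$
By Lemma 2, for small $\kappa$ we have $\|u_j\|_2+\|B_j\|_{\mathfrak F}\le C\kappa$ for $j\in S$, and Lemma 14 applies to $f_S$. Moreover,
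$$\Delta_{ij}:=\|u_i-u_j\|_2+\|B_i-B_j\|_{\mathfrak F}^{1/2}\ge c\delta\qquad(i\in S,\ j\notin S). \tag{7}$$
This is clear if $\Delta_{ij}\ge\frac14$. Otherwise $\Omega_i$ and $\Omega_j$ have their spectra in $[\frac12,2]$, so $\beta(G_i,G_j)\le C\Delta_{ij}^2$. The identity $\mu_i-\mu_j=\Omega_j^{-1}(u_i-u_j)+(\Omega_i^{-1}-\Omega_j^{-1})u_i$ gives $\alpha(G_i,G_j)\le C\Delta_{ij}$. Lemma 2 then yields eq.(7).

Apply Lemma 15 to the differences in eq.(7), taking $\Gamma=0$ if there are none. Draw independently $X\sim\gamma$, $Y\sim\mathcal N(0,s\Gamma)$ and $T$ uniform on $[0,1]$. Put $Z=X+TY$. For $\tau\in[0,1]$,
$$\mathcal{KL}\big(\mathcal N(0,I+\tau^2s\Gamma)\,\|\,\gamma\big)\le\tfrac14s^2\|\Gamma\|_{\mathfrak F}^2.$$
By Pinsker's inequality, the law of $Z$ is within $s$ of $\gamma$ in total variation.

The function $\varphi(\tau)=f(Z+\tau Y)$ is an $m$-sum. Its weights are $w_jG_j(Z)/\gamma(Z)$, and its atoms are
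$$z_j=(a_j,b_j)=\big(u_j^{\rm T}Y+2Z^{\rm T}B_jY,\ Y^{\rm T}B_jY\big).$$
Consider four events.

*(i) $|\varphi|_{L_*}\le C\eta$.* Since $\mathbb E_\gamma|f|<\eta$, we have $|f(Z)|\le\eta/s$ except with probability $2s$. Given $X$ and $Y$, apply Lemma 13 to $g(\tau)=f(X+\tau Y)$ with $\lambda=\eta/s$. It shows that (i) fails with probability at most $3s$.

*(ii) $|z_j|\le1$ for all $j\in S$.* For symmetric $B$, we have $\mathbb E(X^{\rm T}BY)^2\le\|B\|_{\mathfrak F}^2$ and $\mathbb E(Y^{\rm T}BY)^2\le3\|B\|_{\mathfrak F}^2$. Hence $\mathbb E[a_j^2+b_j^2]\le C\kappa^2$ for $j\in S$. For small $\kappa$, (ii) fails with probability at most $s$.

*(iii) $S$ is $c\delta$-separated.* Condition on $T$, and fix $i\in S$, $j\notin S$. Both $a_i-a_j$ and $b_i-b_j$ are polynomials of degree at most two in Gaussian variables. The odd part of the first is $(u_i-u_j)^{\rm T}Y$, and the mean of the second is $s\,\mathrm{tr}((B_i-B_j)\Gamma)$. By Lemma 15, their $L^2$ norms are at least $c\|u_i-u_j\|_2$ and $c\|B_i-B_j\|_{\mathfrak F}$, respectively. By anticoncentration, eq.(7) and a union bound, (iii) fails with probability at most $s$ when $c$ is small.

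*(iv) $|f_S(Z)|\ge\frac12\|f_S\|_\gamma$.* By Lemma 14, this holds with probability at least $s_0-s=6s$.

The four events therefore occur together with probability at least $s$. For such an outcome, Lemma 12 applied to $\varphi$ gives
$$\tfrac12(c\delta)^N\|f_S\|_\gamma\le(c\delta)^N|f_S(Z)|\le C\eta.$$
Let $\eta$ decrease to $\|\nu\|_1$. □

*Proof of Theorem 4.* Join two Gaussians whenever their distance is less than $\delta'=\kappa\delta/(2m)$. The set $S$ is a union of connected components of this graph. Each of them has diameter at most $\kappa$ and is at distance at least $\delta'$ from all other Gaussians. Apply Lemma 16 to each, bound the $L^1$ norm by the $L^2$ norm, and add. □

## 5 Tightness and Learning Rates

In this section, we show that the exponents are optimal and derive the rates for learning from samples. We assume $k\ge2$.

### 5.1 Optimality of the Exponents

**Theorem 17.** *In every dimension and for all small $\delta>0$, there are $k$-mixtures $M_\delta,M'_\delta$, with positive weights that do not depend on $\delta$, such that*
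$$\mathcal{TV}(M_\delta,M'_\delta)\le C\delta^{4k-2},\qquad\mathcal{KL}(M'_\delta\|M_\delta)\le C\delta^{8k-4}.$$
*Moreover, one component $G'$ of $M'_\delta$ satisfies $\alpha(G',G)\ge c\delta$ and $\beta(G',G)\ge\delta^2$ for every component $G$ of $M_\delta$. In particular, $W_1(M_\delta,M'_\delta)\ge c\delta$.*

*Proof.* Independent standard Gaussian coordinates can be appended, so let $d=1$. Put $J=2k-2$, and let $\xi>0$ be the largest root of the Hermite polynomial $\mathrm{He}_{2J+1}$. Since $\mathrm{He}_{2J+1}'=(2J+1)\mathrm{He}_{2J}$ and the root is simple, $\mathrm{He}_{2J}(\xi)>0$. Let $P$ be the Taylor polynomial of order $2J+1$ of
$$E_{(\xi,-1/2)}(\tau)=\sum_r\mathrm{He}_r(\xi)\,\tau^r/r!.$$
Then $P$ has degree $2J$ and a positive leading coefficient $p$.

Consider the map that sends $(w_j,a_j)_{j=0}^J$ to the first $2J+2$ Taylor coefficients of $g=\sum_{j=0}^Jw_jE_{(a_j,j)}$. At $a_j=0$ and $w_j=(-1)^j\binom Jj$, we have
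$$g=(e^{\tau^2}-1)^J=\tau^{2J}+O(\tau^{2J+2}).$$
The partial derivatives at this point are $e^{j\tau^2}$ and $w_j\tau e^{j\tau^2}$. They give two scaled Vandermonde blocks, so the Jacobian is invertible.

As $t\to0$, the polynomial $t^{2J}P(\tau/t)/p$ tends to $\tau^{2J}$. By the inverse function theorem, for some $t\in(0,\xi)$ it agrees up to order $2J+1$ with a sum $g$ in which $|a_j|\le1$ and $(-1)^jw_j>0$. Hence
$$f(\tau)=p\,t^{-2J}g(t\tau)-E_{(\xi,-1/2)}(\tau)=O(\tau^{4k-2}).$$
This sum has $k$ positive and $k$ negative weights, and they add up to zero. Rescale $f$ so that the positive weights add up to one.

Replace each atom $(a,b)$ of $f$ by $\mathcal N(\delta a,1+2\delta^2b)$. Let $M_\delta$ and $M'_\delta$ be the mixtures formed by the positive and negative terms. The transform in Lemma 14 sends $(M_\delta-M'_\delta)/\gamma$ to $f(\delta\tau)$. The series below converges for small $\delta$, so
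$$\|(M_\delta-M'_\delta)/\gamma\|_\gamma^2=\sum_{r\ge4k-2}r!\,f[r]^2\,\delta^{2r}\le C\delta^{8k-4}.$$

The mixture $M_\delta$ contains the component $\mathcal N(\delta ta_2,1+4\delta^2t^2)$. Its ratio to $\gamma$ is at least $(1+4\delta^2t^2)^{-1/2}e^{-a_2^2/8}$. Thus $M_\delta\ge c\gamma$, and $\chi^2(M'_\delta\|M_\delta)\le C\delta^{8k-4}$. Both upper bounds follow.

Finally, take $G'=\mathcal N(\delta\xi,1-\delta^2)$. Every component of $M_\delta$ has mean at most $\delta t$ and variance at least one. □

### 5.2 Minimax Rates

(Ashtiani et al., 2020) learn the density of a $k$-mixture at rate $(kd^2/n)^{1/2}$ up to logarithmic factors. The next lemma removes these factors for fixed $k$.

**Lemma 18.** *There is a class $\mathcal A$ of subsets of $\mathbb R^d$, of VC dimension at most $Cd^2$, such that all $k$-mixtures satisfy $\mathcal{TV}(M,M')\le2\sup_{A\in\mathcal A}|M(A)-M'(A)|$.*

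*Proof.* Let $\nu=M-M'$, and join the Gaussians at distance less than $\kappa/(2k)$. Choose one Gaussian $G_l$ in each connected component, and write the terms of that component as $f_lG_l$. Then $\nu=\sum_lf_lG_l$. By Lemma 16, the norms $\sigma_l=\|f_l\|_{G_l}$ add up to at most $C\|\nu\|_1$.

Let $\theta>0$ be a small constant. By eq.(4), truncating the Hermite expansion of $f_l$ under $G_l$ at degree $\lceil C/\theta\rceil$ gives a polynomial $p_l$ with $\|f_l-p_l\|_{G_l}\le\theta\sigma_l$. Put
$$G_*=\max_lG_l,\qquad\omega_l=\theta\lfloor G_l/(\theta G_*)\rfloor,\qquad g=G_*\sum_l\omega_lp_l.$$
Since $0\le G_l-\omega_lG_*\le(\theta G_lG_*)^{1/2}$, the Cauchy-Schwarz inequality gives
$$\|\nu-g\|_1\le(\theta+\sqrt{2k\theta})\sum_l\sigma_l\le\tfrac18\|\nu\|_1.$$
The set $A=\{g>0\}$ therefore satisfies $\nu(A)\ge\frac12\|\nu\|_1-2\|\nu-g\|_1\ge\frac12\mathcal{TV}(M,M')$.

Describe $A$ by the weights, the coefficients of each $\log G_l$, the affine maps that standardize the $G_l$, and the standardized means and covariances. These are at most $Cd^2$ numbers. The $\omega_l$ are determined by comparing the quadratics $\log G_l-\log G_{l'}$ with boundedly many constants. Membership in $A$ is thus decided by at most $C$ polynomial inequalities of degree at most $C$, and the VC bound applies. □

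**Theorem 19.** *Draw $n$ samples from an unknown $k$-mixture $M$ on $\mathbb R^d$, and let an adversary replace at most $\eta n$ of them, where $0\le\eta\le1$. With constants that depend only on $k$,*
$$\inf_{\widehat M}\sup\ \mathbb E\,W_{4k-2}(\widehat M,M)\asymp\min\Big(1,\ \frac d{\sqrt n}+\eta\Big)^{1/(4k-2)}, \tag{8}$$
*where the supremum is over $M$ and the adversary. For the smaller loss $W_1$, the minimax risk is still at least $c(n^{-1/2}+\eta)^{1/(4k-2)}$.*

*Proof.* *Upper bound.* Let $P_n$ be the empirical measure of the corrupted sample, and let $\Delta(P,Q)=\sup_{A\in\mathcal A}|P(A)-Q(A)|$. Let $\widehat M$ minimize $\Delta(\cdot,P_n)$ over $k$-mixtures to within $1/n$. For measurability, use only mixtures with rational parameters and the sets attached to them; these mixtures are dense in total variation. Lemma 18 gives $\mathcal{TV}(\widehat M,M)\le4\Delta(M,P_n)+2/n$, which has expectation at most $C(d/\sqrt n+\eta)$. Now apply Theorem 5 and Jensen's inequality.

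*Lower bound for $W_1$.* Use the pair of Theorem 17. For $\delta=cn^{-1/(8k-4)}$, Pinsker's inequality shows that the two clean samples can be coupled to agree with probability at least $\frac12$. For $\delta=c\eta^{1/(4k-2)}$, we have $\mathcal{TV}(M_\delta,M'_\delta)\le\eta/2$. By Markov's inequality, the adversary can then make the samples agree with probability at least $\frac12$. In either case, every estimator has risk at least $W_1(M_\delta,M'_\delta)/4\ge c\delta$ at one of the two mixtures.

*Dependence on $d$ in eq.(8).* By comparing volumes, there are $4^{d(d+1)/2}$ symmetric matrices $A$ with $\|A\|_{\mathfrak F}\le\frac14$ and mutual distances at least $\frac1{16}$. For a fixed unit vector $e$, let
$$M_A=(1-w)\gamma+w\,\mathcal N(e,I+A),\qquad w=c\min(1,d/\sqrt n).$$
By Lemma 2, these mixtures are $cw^{1/(4k-2)}$ apart in $W_{4k-2}$. Also
$$\mathcal{KL}(M_A\|\gamma)\le\chi^2(M_A\|\gamma)\le w^2\det(I-A^2)^{-1/2}\exp\big(e^{\rm T}(I-A)^{-1}e\big)\le Cw^2.$$
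By Fano's inequality, every test among them errs with probability at least $\frac14$ for some $A$. □

For fixed $d$ and no corruption, accuracy $\varepsilon$ in $W_1$ therefore takes $\Theta(\varepsilon^{-(8k-4)})$ samples. The exponents for $k=2,3,4$ are $12$, $20$ and $28$.

### 5.3 Learning in Polynomial Time

We do not know how to compute the previous estimator efficiently. For entrywise errors and weights bounded below, as in (Hardt & Price, 2015), the optimal exponent is attained in polynomial time. The reduction to few coordinates follows the approach of that paper and of (Belkin & Sinha, 2010).

We measure the distance between two mean-covariance pairs by $\max(\|\mu-\mu'\|_\infty,\|\Sigma-\Sigma'\|_\infty^{1/2})$. Between finite sets of pairs, we use the Hausdorff distance.

**Theorem 20.** *Let $M$ be a $k$-mixture with weights at least $w_0$, in which every coordinate has second moment at most one, and let $0<\varepsilon\le\frac12$. Using $C\varepsilon^{-(8k-4)}\log(2d)$ samples and $(d/\varepsilon)^C$ operations, one can recover its set of mean-covariance pairs to within $C\varepsilon$, with probability at least $2/3$. Here $C$ depends only on $k$ and $w_0$.*

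*Proof.* All means and covariance entries are bounded by a constant. By medians of means, estimate all moments of order at most $4k-2$ to within $\varepsilon^{4k-2}$. For each set $I$ of at most $2k^2$ coordinates, fit the marginal on $I$ by searching a bounded grid of mesh $c\varepsilon^{4k-2}$. The search finds a $k$-mixture with weights at least $w_0/2$ that matches the estimated moments to within $2\varepsilon^{4k-2}$. Let $\widehat\Theta_I$ be its set of pairs.

Suppose that a fitted or true pair is at distance $\delta>0$ from the nearest pair of the other marginal. By anticoncentration in dimension $|I|$, some bounded direction $v$ preserves all these distances up to a constant under the map $(\mu,\Sigma)\mapsto(v^{\rm T}\mu,\frac12v^{\rm T}\Sigma v)$. The difference of the two moment generating functions along $v$ is a $2k$-sum $f$ with $|f|_{4k-2}\le C\varepsilon^{4k-2}$.

Join the atoms of $f$ that are closer than $c\delta$, with $c$ small. The connected component $S$ of the exceptional atom contains atoms of only one mixture, so $|w(S)|\ge w_0/2$. Lemma 11 gives $\delta\le\varepsilon':=C\varepsilon$. Thus each $\widehat\Theta_I$ is within $\varepsilon'$ of the truth on $I$.

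For each $I$ with $|I|\le k^2$, extend every $\theta\in\widehat\Theta_I$ to all coordinates as follows. Copy the entries indexed by $p$ and $q$ from the element of $\widehat\Theta_{I\cup\{p,q\}}$ that is closest to $\theta$ on $I$. Each $I$ gives one candidate set.

For some $I$, all distances between true pairs are attained on $I$. For this $I$, let $\theta$ be within $\varepsilon'$ of a true pair $\theta^*$ on $I$. The element that we copy from is within $2\varepsilon'$ of $\theta$ on $I$, and within $\varepsilon'$ of some true pair $\theta'$ on $I\cup\{p,q\}$. Hence $\theta'$ and $\theta^*$ are within $4\varepsilon'$ on $I$, and so everywhere. This candidate is therefore within $5\varepsilon'$ of the truth.

Output the candidate whose largest distance to a fit $\widehat\Theta_{I'}$, measured on $I'$, is smallest. It is within $7\varepsilon'$ of the truth on every $I'$ with $|I'|\le2k^2$. The at most $k^2$ distances between its pairs and the true pairs are all attained on one such $I'$, which finishes the proof. □

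By Theorem 17, the exponent $8k-4$ cannot be lowered when $w_0$ is a sufficiently small constant depending on $k$.

## 6 Concluding Remarks

The distance between the parameters of two Gaussian mixtures controls their statistical distance through a single optimal exponent, whatever the dimension or conditioning. Three questions remain. Our constant $c_k$ comes from compactness, and its dependence on $k$ is unknown. Theorem 19 determines the dependence on $d$ for $W_{4k-2}$, but for $W_1$ it is sharp only in $n$ and $\eta$. Finally, it is open whether a polynomial-time estimator attains eq.(8).
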